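# A COMPLEXITY DICHOTOMY FOR THE OPTIMAL HARVESTING OF AGE-DEPENDENT POPULATIONS

Claude

*Autonomous unpublished manuscript*

Aniţa (2000) approximated a separable harvesting problem through a scalar differential equation. We prove lower bounds on extending such methods. Fix a piecewise Lipschitz selectivity and a smooth recruitment function which vanishes at zero with positive slope. For bounded step-function data of mesh $1/N$, the optimal harvest can be computed within $1/N$ in polynomial time if the selectivity is constant and the recruitment is linear. In every other case this is NP-hard, even with time-independent rates and no crowding. It is also NP-hard for a separable logistic model if the effort may depend on age. Finally, in the linear model with an unharvested age interval and general time-dependent fertility, a constant effort secures a fraction of order $1/T$ of the optimum over a horizon $T$. No polynomial-time algorithm improves this exponent unless $\mathsf P=\mathsf{NP}$.

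**Keywords:** age-dependent populations, optimal harvesting, separable models, selectivity, NP-hardness

## 1. Introduction

Let $p(a,t)$ be the age density of a population whose maximal life span is taken as the unit of time, and let $Q=(0,1)\times(0,T)$. We study the system

$$
\begin{cases}
p_t+p_a+\mu(a)p+\kappa\Phi(P(t))p=-u(t)s(a)p, & (a,t)\in Q,\\
p(0,t)=f\left(\int_0^1\beta(a,t)p(a,t)\,da\right), & t\in(0,T),\\
P(t)=\int_0^1p(a,t)\,da, & t\in(0,T),\\
p(a,0)=\Pi(a)q_0(a), & a\in(0,1),
\end{cases}\tag{1}
$$

where $\Pi(a)=\exp(-\int_0^a\mu)$. The vital rates are $\mu$ and $\beta$, and $\kappa\Phi$ describes crowding. The function $s$ is the selectivity of the gear and $f$ is the recruitment function.

The following data are fixed throughout.

**(H1)** $\mu\in L^1_{\rm loc}([0,1))$ is nonnegative, $\Pi$ is Lipschitz, and $\Pi(1)=0$.

**(H2)** $\Phi\in C^1([0,\infty))$ is nonnegative.

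**(H3)** $s\ge0$ is Lipschitz on each interval of a finite partition of $(0,1)$ with rational end points, and is not zero a.e.

**(H4)** $f\in C^2([0,\infty))$ is nonnegative, $f'$ is bounded, and $f(0)=0<f'(0)$.

**(H5)** On bounded sets, $\Pi,\Phi,s,f$ can be evaluated within $\varepsilon$ in time polynomial in $1/\varepsilon$.

These hypotheses admit knife-edge and logistic selectivities, and the Beverton–Holt and Ricker recruitment functions. Fix also a rational $L>0$, and put $\mathcal U=\{u\in L^\infty(0,T):0\le u\le L\}$. Given a price $w$, the problem is

$$
\text{(P)}\qquad \text{Maximize }\ \phi(u)=\int_0^T\!\!\int_0^1u(t)s(a)w(a)p^u(a,t)\,da\,dt,\qquad u\in\mathcal U .
$$

Its supremum is denoted by $V$.

When $s\equiv1$ and $f(E)=E$, the model is separable (Busenberg and Iannelli, 1985). If $\tilde p$ solves (1) with $u=0$ and $\kappa=0$, then $p^u=y\tilde p$ and

$$
y'=-\big(\kappa\Phi(P_0y)+u\big)y,\quad y(0)=1,\qquad \phi(u)=\int_0^Tmuy\,dt,\tag{2}
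$$

where $P_0=\int\tilde p\,da$ and $m=\int w\tilde p\,da$. From this reduction Aniţa (1998; 2000) obtained a convergent fractional step scheme and nearly optimal bang-bang efforts. We ask whether any efficient scheme survives when the gear is selective, the recruitment is nonlinear, or the effort depends on age.

An *instance of size $N$* consists of $T,\kappa,\beta,q_0,w$. The three functions are constant on the cells of the uniform grid of mesh $1/N$ and are listed cell by cell. Their values, as well as $T$ and $\kappa$, are multiples of $1/N$ in $[0,N]$, with $T,q_0,w>0$. An instance is *$K$-bounded* if

$$
T,\ \kappa,\ \|\beta\|_\infty,\ \|w\|_\infty,\ \|q_0\|_{L^1}\le K .
$$

Earlier work on nonseparable models concerns mainly optimality conditions (Brokate, 1985; Yu *et al.*, 2026) and pulse or periodic fishing (Tahvonen, 2009; Belyakov and Veliov, 2014). Closest to our question, Colombo and Garavello (2017) showed that the profit in a juvenile–adult model with $n$ generational controls is multiaffine, and hence determined by $2^n$ simulations. Many problems for general control systems are NP-hard (Blondel and Tsitsiklis, 2000), but the usual reductions choose system matrices freely. Problem (P) has one scalar control, acting through a prescribed selectivity. We know of no earlier complexity lower bound for it or for its version with age-dependent effort.

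Section 2 treats the separable case. Section 3 shows that every other pair $(s,f)$ gives an NP-hard problem. Section 4 determines the best exponent of approximation over long horizons when some ages escape the gear, and Section 5 treats age-dependent efforts.

Constants denoted by $C$ or implied by $O(\cdot)$ depend only on the fixed data, and in Section 2 also on $K$. The number $n$ of vertices of a graph is assumed sufficiently large, since small graphs can be handled by enumeration.

## 2. The Separable Case

The following result is a routine consequence of (2). It supplies the easy half of the dichotomy.

**Theorem 1.** *Let $s$ be constant and $f$ linear, and fix $K$. For $K$-bounded instances one can compute $V$ within $\varepsilon$, and a bang-bang effort $v$ with $\phi(v)\ge V-\varepsilon$, in time polynomial in $N$ and $1/\varepsilon$.*

*Proof.* The constants $s$ and $f'$ merely multiply $u$ and $\beta$, so we take both equal to one. Then $\tilde p(a,t)=\Pi(a)B(t-a)$, where $B(\sigma)=q_0(-\sigma)$ for $\sigma<0$ and

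$$
B(t)=\int_0^1\beta(a,t)\Pi(a)B(t-a)\,da,\qquad t>0 .
$$

Gronwall's inequality gives $\|B\|_{L^1}\le C$ and $B\le CN$. The functions $\Pi$, $w\Pi$ and $\beta(\cdot,t)\Pi$ have variation $O(N)$. Thus $P_0$ and $m$ are bounded and $CN^2$-Lipschitz, and $B$ is $CN^2$-Lipschitz on each time cell.

Let $h\le N^{-2}$ divide $1/N$, and put $t_i=ih$. Set $\bar B=B$ on $(-1,0)$. On $[t_i,t_{i+1})$ let $\bar B$ be the value of $\int\beta(a,t_i+)\Pi(a)\bar B(t_i-a)\,da$, computed within $h$. Then

$$
|B-\bar B|(t)\le CN^2h+K\int_0^t|B-\bar B| .
$$

This provides nonnegative approximations $P_i,m_i$ of $P_0(t_i),m(t_i)$ with error $O(N^2h)$.

The function $x=-\log y$ is bounded and solves $x'=\kappa\Phi(P_0e^{-x})+u$. Given $u\in\mathcal U$, define $v$, equal to $0$ or $L$ on each $(t_i,t_{i+1})$, by

$$
\int_0^{t_i}v=Lh\left\lfloor\frac1{Lh}\int_0^{t_i}u\right\rfloor .
$$

This is a form of sum-up rounding (Sager *et al.*, 2012). Since $|\int_0^t(u-v)|\le2Lh$, we have $|x^u-x^v|\le Ch$. Integration by parts then gives $|\phi(u)-\phi(v)|\le CN^2h$.

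For any such $v$, with values $v_i$, use the Euler steps and rewards

$$
x_{i+1}=x_i+h\big(\kappa\Phi(P_ie^{-x_i})+v_i\big),\qquad hm_iv_ie^{-x_i},
$$

rounded to nonnegative multiples of $h^2$. The total reward is $\phi(v)+O(N^2h)$. There are $O(h^{-3})$ possible pairs $(i,x_i)$, so dynamic programming maximizes this total in polynomial time. It remains to take $h$ of order $\varepsilon/N^2$. ■

## 3. Selective Harvesting or Nonlinear Recruitment

Our main result shows that Theorem 1 covers all the tractable pairs $(s,f)$, unless $\mathsf P=\mathsf{NP}$.

**Theorem 2.** *Suppose that $s$ is not a.e. constant, or that $f$ is not linear. Then, for some $K$, computing $V$ within $1/N$ on $K$-bounded instances is NP-hard. This holds with $\kappa=0$, with $\beta$ independent of time, and with one fixed horizon $T<1$.*

We first record the solution formulas for $\kappa=0$. Extend all functions of age by zero outside $(0,1)$. For a birth date $\sigma$ and a price $W$, put

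$$
S(\sigma,t)=\exp\Big(-\int_0^ts(r-\sigma)u(r)\,dr\Big),\qquad
H_W(\sigma)=\int_0^Tu(t)(sW)(t-\sigma)S(\sigma,t)\,dt .
$$

Integration along characteristics gives $p^u(a,t)=\Pi(a)B(t-a)S(t-a,t)$. Here $B(\sigma)=q_0(-\sigma)$ for $\sigma<0$ and $B(t)=f(E(t))$ for $t>0$, and

$$
E(t)=\int_{t-1}^t\beta(t-\sigma,t)\Pi(t-\sigma)S(\sigma,t)B(\sigma)\,d\sigma,\qquad
\phi(u)=\int_{-1}^TB\,H_{w\Pi}\,d\sigma .\tag{3}
$$

A translation by $d$ changes a function, in $L^1$, by at most $|d|$ times its variation. Hence, uniformly in $u$ and $T$, the function $S$ is Lipschitz in both variables and bounded away from zero, and

$$
|H_W|\le\|W\|_\infty,\qquad |H_W(\sigma)-H_W(\sigma')|\le C\operatorname{Var}(sW)\,|\sigma-\sigma'| .\tag{4}
$$

The failure of separability enters only through the next lemma.

**Lemma 1.** *Under the assumption of Theorem 2, there are positive rationals $E_0,b,c,\theta,s_*$, with $\theta<b$ and $b+3\theta<c<1-\theta$, such that:*

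*(i) $s$ is Lipschitz on $(0,\theta]$, on $[c,c+\theta]$ and on $J=[b-\theta,b+2\theta]$, and $s\ge s_*$ on $J$;*

*(ii) $f'>0$ on $[0,E_0]$, and*

$$
\chi:=s(0+)-\lambda s(c)\ne0,\qquad\text{where }\lambda=E_0f'(E_0)/f(E_0).
$$

*Proof.* We choose $b$ and $c$ interior to intervals of the partition in (H3).

If $f$ is linear, then $\lambda=1$, and we take $c$ with $s(c)\ne s(0+)$. One of these two values is positive. Hence $s(b)>0$ for some $b<c$ close to $c$ or to $0$.

If $f$ is nonlinear, let $[0,E_1]$, $E_1\ge0$, be the largest initial interval on which it is linear. Then $f'>0$ on $[0,E_2]$ for some $E_2>E_1$. The continuous function $Ef'(E)/f(E)$ tends to $1$ at zero and is not identically $1$ on $(0,E_2]$, so it is not constant there. Take $b<c$ in an interval on which $s>0$. Some rational $E_0\in(0,E_2]$ then gives $\chi\ne0$.

In both cases take $\theta$ and $s_*$ small. ■

We shall encode the maximum cut $\operatorname{mc}(G)$ of a simple graph $G$ on $\{1,\dots,n\}$. This is the largest number of edges between a set of vertices and its complement, and computing it is NP-hard (Garey *et al.*, 1976).

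In the construction, a parent cohort of age $c$ produces $n+1$ broods. A short harvest between two successive births hits the older brood directly and the younger one through its parents. Because $\chi\ne0$, the difference between the two broods records the effort. The price list later reads these differences. An auxiliary cohort pays for the first-order damage done by the early harvests.

Set

$$
T=b+\theta,\quad \delta=n^{-12},\quad h=n^{-18},\quad t_i=(i-\tfrac12)\delta,\quad I_i=[t_i,t_i+h].
$$

For $0\le k\le n$ and $1\le i\le n$, let

$$
d_{ki}=\begin{cases}\lambda s(c+t_i),& i\le k,\\ s(t_i-k\delta),& i>k.\end{cases}
$$

Number the ordered pairs of adjacent vertices by $j=1,\dots,M$, where $M\le n^2$. If the $j$th pair is $(i,i')$, define $A_{jk}$ by the identity

$$
\sum_{k=0}^nA_{jk}z_k=(z_i-z_{i-1})-(z_{i'}-z_{i'-1}).
$$

Thus $|A_{jk}|\le2$, and the positive entries of a row sum to at most $2$. Using two opposite rows for each edge follows the bilinear encoding of cuts in (Alon and Naor, 2006).

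Write $\Delta_l=[b+l\delta,b+(l+1)\delta)$ for $l\in\mathbb Z$, and $D=(M+1)(n+2)\delta=O(n^{-9})$. Define

$$
W(a)=\begin{cases}
1+\dfrac{s_*A_{jk}}{8s(a)}, & a\in\Delta_{j(n+2)-k},\ \ 1\le j\le M,\ 0\le k\le n,\\[2mm]
1, & b+D-n\delta\le a<b+\theta/3,\\
W^*, & b+\theta/3\le a\le b+2\theta/3,\\
\sum_kd_{ki}/s(T+t_i), & a\in T+I_i,\ \ 1\le i\le n,\\
0, & \text{otherwise},
\end{cases}
$$

where $W^*=\big(1-\exp(-L\int_{b+\theta/3}^{b+2\theta/3}s)\big)^{-1}$. Then $0\le W\le Cn$ and $\operatorname{Var}(sW)=O(n^3)$.

Put $g(Y)=f(E_0Y)/f(E_0)$. The harvest from an auxiliary cohort of initial age $T$ and from broods born at the times $k\delta$ is represented by

$$
\psi(u)=H_W(-T)+\sum_{k=0}^ng\big(S(-c,k\delta)\big)H_W(k\delta).
$$

**Lemma 2.** *We have*

$$
\sup_{\mathcal U}\psi=n+1+\tfrac18s_*|\chi|L^2n^{-30}\operatorname{mc}(G)+O(n^{-31}).\tag{5}
$$

*Proof.* The integrand of $H_W(-T)$ vanishes outside $\bigcup I_i$, and those of the $H_W(k\delta)$ vanish for $t<b$. Also, $g$ is increasing on $[0,1]$. Setting $u=0$ on $[0,b]\setminus\bigcup I_i$ therefore cannot decrease $\psi$, and we consider only such efforts. Put

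$$
x_i=\int_{I_i}u\in[0,Lh],\qquad z_k(t)=g\big(S(-c,k\delta)\big)S(k\delta,t).
$$

*Step 1: the period $[0,b]$.* Since $g(1)=1$ and $g'(1)=\lambda$, Taylor's formula and Lemma 1(i) give

$$
z_k(b)=1-\sum_id_{ki}x_i+O(n^2h^2),\qquad
H_W(-T)=\sum_{i,k}d_{ki}x_i+O(n^3h^2).
$$

Consequently,

$$
H_W(-T)+\sum_kz_k(b)=n+1+O(n^{-33}).\tag{6}
$$

The difference $d_{i-1,l}-d_{il}$ is zero for $l<i$, is $\chi+O(n\delta)$ for $l=i$, and is $O(\delta)$ for $l>i$. Hence $z_i(b)-z_{i-1}(b)=\chi x_i+O(n\delta h)$.

For $b\le t\le b+D$ all brood ages lie in $J$. The ratios $z_k(t)/z_k(b)$ are thus $1+O(D)$, and consecutive ratios differ by $O(\delta D)=O(n^{-21})$. Whatever the effort on this interval, we obtain

$$
\tfrac34\le z_k(t)\le1,\qquad z_i(t)-z_{i-1}(t)=\chi x_i+O(n^{-21}).\tag{7}
$$

*Step 2: the period $[b+D,T]$.* At time $b+D$ every brood has entered the interval on which $W=1$. Brood $k$ reaches the ages $b+\theta/3$ and $b+2\theta/3$ at times $t'<t''<T$. Its yield after $b+D$ is

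$$
z_k(b+D)-z_k(t')+W^*\big(z_k(t')-z_k(t'')\big)\le z_k(b+D).
$$

The inequality follows from the choice of $W^*$, and it is an equality if $u=L$ on $[b+D,T]$. Using $z_k'=-us(t-k\delta)z_k$ and (6), we get

$$
\psi(u)\le n+1+\int_b^{b+D}u(t)e(t)\,dt+O(n^{-33}),\tag{8}
$$

again with equality if $u=L$ on $[b+D,T]$. Here

$$
e(t)=\sum_ks(t-k\delta)\big(W(t-k\delta)-1\big)z_k(t).
$$

*Step 3: the period $[b,b+D]$.* Let $t\in\Delta_l$, where $0\le l<(M+1)(n+2)$. Brood $k$ then has its age in $\Delta_{l-k}$. If $l=j(n+2)$ with $j\ge1$, and the $j$th pair is $(i,i')$, then (7) yields

$$
e(t)=\tfrac18s_*\chi(x_i-x_{i'})+O(n^{-21}).
$$

For every other $l$, some brood has price zero. Indeed, either $l=0$, or one of $l-n,\dots,l$ is congruent to $1$ modulo $n+2$ and is at most $M(n+2)+1$. The broods meet the prices of at most two rows of $A$, so

$$
e(t)\le-\tfrac34s_*+\tfrac48s_*<0 .
$$

Each edge occurs in both orientations. For fixed $x$, it follows from (8) that the supremum of $\psi$ is

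$$
n+1+\tfrac18s_*|\chi|L\delta\sum_{\text{edges }\{i,i'\}}|x_i-x_{i'}|+O(n^{-31}),
$$

because $M\delta n^{-21}\le n^{-31}$. This value is reached, up to the error term, by taking $u=L$ on $[b+D,T]$ and on those $\Delta_{j(n+2)}$ for which $\chi(x_i-x_{i'})>0$, and $u=0$ on the rest of $[b,T]$.

The sum over edges is convex in $x$. Its maximum on $[0,Lh]^n$ is therefore attained at a vertex and equals $Lh\operatorname{mc}(G)$. This proves (5). ■

*Proof of Theorem 2.* We replace the point cohorts by narrow age bands. Let $\omega=n^{-35}$ and $N=N_0n^{70}$, where $N_0$ is an even common denominator of $b$, $c$ and $\theta/3$. Start from

$$
q_0=\omega^{-2}\mathbf 1_{[c-\omega^2,c]}+f(E_0)\mathbf 1_{[T-\omega,T]},\qquad
\beta=\frac{E_0}{\Pi}\sum_{k=0}^n\mathbf 1_{[c+k\delta,\,c+k\delta+\omega]},\qquad
w=\frac{W}{n\Pi}.
$$

These functions are $C$-Lipschitz on each grid cell. Replace them by step functions with values in $N^{-1}\mathbb Z$ and uniform error $O(1/N)$. In doing so, make $q_0$ and $w$ positive and keep the support of $\beta$. By (H5) this takes polynomial time. With $\kappa=0$, the instance is $K$-bounded for a $K$ independent of $G$.

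Since $T<c$, only the initial population reproduces. Hence $E=O(1)$ and $\|B\|_{L^1}=O(1)$, and (3) and (4) give

$$
n\phi(u)=\int_{-1}^TB\,H_W\,d\sigma+O(n/N).
$$

The function $H_W$ vanishes for $\sigma\ge\theta$ and for $\sigma\le-b-2\theta$. Thus neither the parent band nor the individuals born after time $\theta$ contribute to this integral.

Up to time $\theta$ the auxiliary band is younger than $c$ and does not reproduce. By (3),

$$
E(t)=E_0S(-c,k\delta)+O(\omega)\qquad\text{on }[k\delta+\omega^2,k\delta+\omega].
$$

Moreover, $E(t)=O(1/N)$ on $[0,\theta]\setminus\bigcup_k[k\delta,k\delta+\omega+\omega^2]$, and so $B(t)=O(1/N)$ there. The remaining part of $[0,\theta]$ has measure $O(n\omega^2)$. By (4), $H_W$ is $O(n)$ and has Lipschitz constant $O(n^3)$. Uniformly in $u$, we conclude that

$$
\frac{n\phi(u)}{\omega f(E_0)}=\psi(u)+O(n^4\omega)=\psi(u)+O(n^{-31}).\tag{9}
$$

An approximation of $V$ within $1/N$ therefore gives $\sup\psi$ within $O(n^{-31})$. By (5) it gives $\operatorname{mc}(G)$ within $O(1/n)$, which determines this integer. ■

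**Remark.** For a rational step effort, $\psi(u)$ can be evaluated within $n^{-31}$ by quadrature in polynomial time. By (9), finding such an effort with $\phi(u)\ge V-1/N$ is also NP-hard. This is so although the proof of Lemma 2 reaches the value in (5) with bang-bang efforts.

## 4. A Sharp Exponent for Long Horizons

Theorem 2 concerns accurate computation. If some ages escape the gear, even a rough approximation can be hard. In this section the fertility may depend on time, and the instances need not be $K$-bounded.

**Theorem 3.** *Let $f(E)=E$, and consider all instances with $\kappa=0$ and $T\ge1$.*

*(a) The constant effort $L/T$ satisfies $\phi(L/T)\ge e^{-L\|s\|_\infty}V/T$.*

*(b) Suppose that $s$ vanishes on some interval, and fix $c_0>0$ and $0<\eta<1$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm always returns a rational step effort $u\in\mathcal U$ with $\phi(u)\ge c_0T^{\eta-1}V$.*

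*Proof.* (a) Let $p^0$ be the unharvested density. Comparison for the linear renewal equation gives

$$
\exp\Big(-\|s\|_\infty\int_0^tu\Big)p^0\le p^u\le p^0 .
$$

Thus $V\le L\iint swp^0$, while $\phi(L/T)\ge(L/T)e^{-L\|s\|_\infty}\iint swp^0$.

(b) Let $\alpha(G)$ be the largest size of an independent set in a graph $G$ on $\{1,\dots,n\}$. For every $\varepsilon>0$, approximating $\alpha(G)$ within a factor $n^{1-\varepsilon}$ is NP-hard (Zuckerman, 2007, applied to the complement graph).

Choose the reciprocal $\theta$ of an integer, and positive multiples $a_0,b\le1-2\theta$ of $\theta$, such that $s=0$ on $[a_0,a_0+\theta]$ and $s>0$ on $[b,b+\theta]$. Put

$$
T=n+1,\qquad \omega=n^{-4},\qquad N=n^8/\theta .
$$

Each vertex $j$ receives a line of descent which becomes valuable during $[j,j+\theta]$. For $i<j$, set $a_{ij}=b$ if $i$ and $j$ are adjacent, and $a_{ij}=a_0$ otherwise. The birth dates of line $j$ are

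$$
\Sigma_j=\big(\theta\mathbb Z\cap[-\theta,j-b]\big)\setminus\bigcup_{1\le i<j}(i-a_{ij},\,i+\theta).
$$

The deleted intervals are disjoint, and their end points belong to $\Sigma_j$. Consecutive dates differ by at most $1-\theta$. During $[i,i+\theta]$, where $i<j$, the current generation of line $j$ has its age in $[a_{ij},a_{ij}+\theta]$.

To each $\sigma\in\Sigma_j$ attach the band $\Gamma(\sigma,j)=\sigma+[2j\omega,(2j+1)\omega]$. Let $q_0(a)=1/\omega$ if $-a\in\bigcup_j\Gamma(-\theta,j)$, and $q_0(a)=1$ otherwise. For consecutive dates $\sigma$ and $\sigma'=\sigma+d$ of $\Sigma_j$, set

$$
\beta(a,t)=\frac1{\omega\Pi(d)}\qquad\text{for }t\in\Gamma(\sigma',j),\quad |a-d|\le\omega .
$$

Multiply this value by $n^3$ when $\sigma'$ is the last date $j-b$. Put $\beta=0$ elsewhere, and round to multiples of $1/N$. Finally, let $w=1$ on $[b,b+\theta]$ and $w=1/N$ elsewhere. Since $\beta=O(n^7)$, this is an instance of size $N$.

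Births occur only in the bands. For $t\in\Gamma(\sigma',j)$, the fertile individuals are those born in $[t-d-\omega,t-d+\omega]$. This interval contains $\Gamma(\sigma,j)$ and meets the other bands in a null set. By (3),

$$
\int_{\Gamma(\sigma',j)}B=S(\sigma,\sigma')\big(1+O(n\omega)\big)\int_{\Gamma(\sigma,j)}B,
$$

with an extra factor $n^3$ at the last step. At the first step, the background $q_0=1$ contributes a relative error $O(\omega)$.

Each line starts with mass one and has $O(n)$ generations. The background and the non-final bands therefore yield $O(n^2)$ in total. Let $\Lambda_j$ be the product of the factors $S(\sigma,\sigma')$ along line $j$, and put $W=\Pi\mathbf 1_{[b,b+\theta]}$. Then (3) and (4) give

$$
n^{-3}\phi(u)=\psi(u)+O(1/n),\qquad \psi(u):=\sum_j\Lambda_jH_W(j-b).\tag{10}
$$

Write $X_i=\int_0^\theta s(b+r)u(i+r)\,dr$, and let $i\sim j$ denote adjacency. By construction,

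$$
\psi(u)\le\sum_j(1-e^{-X_j})\prod_{i<j,\ i\sim j}e^{-X_i}\le\alpha(G).
$$

To prove the second inequality, select the vertices independently with probabilities $1-e^{-X_j}$, and keep those with no selected earlier neighbour. The kept vertices form an independent set, and the sum is its expected size.

Conversely, let $I$ be a largest independent set. Take $u=L$ on $\bigcup_{i\in I}[i,i+\theta]$ and $u=0$ elsewhere. For $j\in I$ we then have $\Lambda_j=1$ and

$$
H_W(j-b)\ge\gamma:=\Pi(b+\theta)\Big(1-\exp\Big(-L\int_b^{b+\theta}s\Big)\Big)>0 .
$$

Hence $\sup\psi\ge\gamma\alpha(G)$.

If $\phi(u)\ge c_0T^{\eta-1}V$, then (10) and $\alpha(G)\ge1$ imply, for large $n$,

$$
2n^{\eta/2-1}\alpha(G)\le\psi(u)\le\alpha(G).
$$

Quadrature gives a lower estimate of $\psi(u)$ with error at most $1/n$ in polynomial time. This estimate approximates $\alpha(G)$ within a factor $n^{1-\eta/2}$, which proves (b). ■

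## 5. Age-Dependent Efforts

We now keep the separable logistic model, with $s\equiv1$, $f(E)=E$ and $\Phi(P)=P$, but allow all efforts $u\in L^\infty(Q)$ with $0\le u\le L$. Denote the optimal value by $V'$. For $\kappa=0$ the problem is a linear programme in $(p,up)$. Crowding alone is also harmless, by Theorem 1. The combination of crowding and age-dependent effort is hard.

**Theorem 4.** *Suppose in addition that $\mu=0$ on $(0,1/2)$. Then, for some $K$, computing $V'$ within $1/N$ is NP-hard on $K$-bounded instances with time-independent fertility.*

If $\tilde p^u$ is the harvested density for $\kappa=0$, direct substitution gives

$$
p^u=\frac{\tilde p^u}{z},\qquad z(t)=1+\kappa\int_0^t\!\!\int_0^1\tilde p^u\,da\,dr .\tag{11}
$$

We first study the corresponding problem for $n$ adult cohorts $y_i$ and their sterile offspring $Y$:

$$
y_i'=-u_iy_i,\qquad Y'=\sum_ib_iy_i-u_0Y,\qquad z'=k\Big(Y+\sum_iy_i\Big),\qquad
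\psi=\int_0^T\frac{\sum_iW_iu_iy_i}{z}\,dt .\tag{12}
$$

Here $y_i(0)=z(0)=1$, $Y(0)=0$ and $u_0,\dots,u_n\in\mathcal U$.

Let $A$ be the adjacency matrix of $G$, and let $\nu\in\{1,\dots,n\}$. Deciding whether $\alpha(G)\ge\nu$ is NP-hard (Karp, 1972). Put

$$
\tau=n^{-2},\quad k=n^{-9},\quad h=n^{-22},\quad T=h+\tau,\quad \bar\xi=1-e^{-Lh},\quad \bar z=1+knh .
$$

Let $\vartheta=(r^5(1-r)^5)''$ on $[0,1]$, extended by zero. Then $\vartheta''$ is Lipschitz, $|\vartheta|\le1/2$, and $\int\vartheta=\int r\vartheta=0$. On $[0,\tau]$ define

$$
\vartheta_i(r)=\vartheta(n^3r-i+1),\qquad R_i=r+n^{-7}\vartheta_i,\qquad v_j=1+\sum_iA_{ij}\vartheta_i .
$$

The supports of the $\vartheta_i$ do not overlap, so

$$
\int_0^\tau R_iv_j\,dr=\frac{\tau^2}2(1+\gamma A_{ij}),\qquad \gamma=2n^{-6}\|\vartheta\|_{L^2}^2 .
$$

For $x\in[0,1]^n$ and $1\le\zeta\le\bar z$, set

$$
F(x,\zeta)=L\int_0^\tau\frac{\sum_jx_jv_j}{\zeta+k\sum_ix_iR_i}\,dr .
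$$

The denominator is $1+O(k)$. Differentiation gives, uniformly,

$$
F_{x_i}=L\tau\big(1+O(k)\big),\qquad F_{x_ix_j}=-kL\tau^2\big(1+\gamma A_{ij}+O(k)\big),\tag{13}
$$

while $F_\zeta$, $F_{\zeta\zeta}$ and $F_{\zeta x_i}$ are $O(1)$. A bar over $F$ or its derivatives will mean evaluation at $(\mathbf 1,\bar z)$, where $\mathbf 1=(1,\dots,1)$.

For $0\le t<h$, choose

$$
b_i(t)=0,\qquad W_i(t)=(1+knt)\big(\bar F_{x_i}+kL\tau^2\nu\bar\xi+k\bar F_\zeta\,(h-t)\big).
$$

For $0\le r\le\tau$, choose

$$
b_i(h+r)=\big(e^{Lr}R_i'(r)\big)',\qquad W_i(h+r)=e^{Lr}v_i(r).
$$

Note that $b_i(h+r)=L+O(1/n)$. All these functions are nonnegative, bounded, and $O(n^3)$-Lipschitz on each of the two time intervals.

**Lemma 3.** *With $\Theta=\frac12kL\tau^2\bar\xi^{\,2}$, which is of order $n^{-57}$, we have*

$$
\sup\psi=\bar F+\Theta\Big(\nu^2-\min_{[0,1]^n}\Lambda+O(n^{-7})\Big),\qquad
\Lambda(X)=\Big(\sum_iX_i-\nu\Big)^2+\gamma X^{\mathsf T}AX .
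$$

*Proof.* We show first that it is optimal to set every effort equal to $L$ on $[h,T]$. This choice minimizes $z$ pointwise. Denote the resulting function by $z^L$, and note that $1/3\le W_i/z^L\le2$. With $U_i(t)=\int_h^tu_i$, the yield of cohort $i$ after time $h$ is at most

$$
y_i(h)\int_h^T\frac{W_i}{z^L}\,u_ie^{-U_i}\,dt .
$$

The gradient of this integral with respect to $u_i(t)$ is at least $e^{-U_i(t)}(1/3-2L\tau)>0$. The bound is therefore largest for $u_i=L$, and it is attained when all efforts equal $L$.

For these efforts, $Y+\sum y_i=\sum y_i(h)R_i'(r)$ at time $h+r$. The optimal yield after $h$ is thus exactly $F(y(h),z(h))$.

On $[0,h]$ put $\xi_i(t)=1-y_i(t)$, and write $\xi(h)=\bar\xi X$. The vector $X$ ranges over $[0,1]^n$. We have $z(t)=1+knt+O(nh^2)$ and

$$
\bar z-z(h)=k\sum_i\int_0^h(h-t)\xi_i'(t)\,dt .
$$

The yield before time $h$ is consequently

$$
\sum_i\bar F_{x_i}\xi_i(h)+2\Theta\nu\sum_iX_i+\bar F_\zeta\big(\bar z-z(h)\big)+O(n^2h^3).
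$$

By (13) and Taylor's formula, the yield after time $h$ is

$$
\bar F-\sum_i\bar F_{x_i}\xi_i(h)-\bar F_\zeta\big(\bar z-z(h)\big)
-\Theta\Big[\Big(\sum_iX_i\Big)^2+\gamma X^{\mathsf T}AX+O(kn^2)\Big]+O(n^2h^3).
$$

Adding these expressions proves the lemma, since $kn^2$ and $n^2h^3/\Theta$ are $O(n^{-7})$. ■

*Proof of Theorem 4.* If $\alpha(G)\ge\nu$, the indicator of an independent set of size $\nu$ gives $\min\Lambda=0$.

For the other case we use the known inequality

$$
\sum_iX_i-\tfrac12X^{\mathsf T}AX\le\alpha(G),\qquad X\in[0,1]^n
$$

(see Abello *et al.*, 2001). It follows by selecting vertices independently with probabilities $X_i$ and deleting one end of each selected edge. If $\alpha(G)\le\nu-1$, it forces $\nu-\sum X_i\ge1/2$ or $X^{\mathsf T}AX\ge1$. Hence $\min\Lambda\ge\gamma$. By Lemma 3, the two cases are distinguished by knowing $\sup\psi-\bar F$ within $O(n^{-64})$.

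It remains to realize (12) by an instance. Let $N=n^{70}$, $\kappa=nk$ and $c_i=3i\tau$. Take $q_0=N/n$ on the bands $[c_i,c_i+1/N]$, and $q_0=1/N$ elsewhere. For $0\le t\le T$, let $\beta(c_i+t)$ and $w(c_i+t)>0$ be step approximations of $b_i(t)$ and $W_i(t)$ with error $O(n^3/N)$. Elsewhere put $\beta=0$ and $w=1/N$. This instance is $K$-bounded for a fixed $K$. It is computable in polynomial time, and so is $\bar F$ within $1/N$.

The bands travel through disjoint age ranges in $(0,1/2)$, and newborn individuals never reach the age $c_1$. Each member of band $i$ has fertility $b_i(t)+O(n^3/N)$ and price $W_i(t)+O(n^3/N)$, except during two time intervals of length $1/N$.

Given $u(a,t)$, let $y_i/n$ be the mass of band $i$ in $\tilde p^u$, and let $Y/n$ be the mass of the individuals born after time zero. Let $u_i$ and $u_0$ be the mean efforts on these groups. The equations for $y_i$ in (12) hold exactly. Those for $Y$ and $z$ hold with errors of $L^1$ norm $O(n^4/N)$. By (11),

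$$
n\phi(u)=\psi(u_0,\dots,u_n)+O(n^4/N).
$$

Every choice of $u_0,\dots,u_n$ arises from an effort which is uniform on each group. Thus $nV'=\sup\psi+O(n^{-66})$, and an approximation of $V'$ within $1/N$ decides whether $\alpha(G)\ge\nu$. ■

## 6. Conclusion

Assume that $\mathsf P\ne\mathsf{NP}$. Under (H1)–(H5), a scheme whose cost on bounded instances is polynomial in the size of the data and the inverse accuracy exists exactly when the selectivity is constant and the recruitment is linear. This is the case treated by Aniţa (2000). No general scheme of this kind exists for age-dependent efforts under logistic crowding either.

These are worst-case statements. Theorems 2 and 4 use narrow cohorts and oscillating prices, and they do not exclude efficient methods for a fixed accuracy or for monotone prices. Theorem 3 excludes even rough approximation, but it uses long horizons and large time-dependent fertilities. We do not know whether its lower bound holds for time-independent rates.
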